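# Server Groups with Timeouts Approximate the Optimal Latency-Cost Trade-off of Replicated Queued Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicating a job shortens its service, but uses server time that other jobs need. We ask how much an arbitrary adaptive replication policy can gain over a simple one. The model has $n$ identical servers, Poisson arrivals, free cancellation and no pausing of tasks. Task service times are i.i.d., also across relaunches. The simple policy divides the servers into fixed groups with timeouts.

For every service time distribution and every load, this policy can match the computing cost of any policy that cancels the running tasks of a job only all together, with mean latency larger by at most an absolute constant factor. If running tasks may also be canceled individually, the factor is $O(\log n)$, and this order is attained. It remains constant when the hazard rate has a bounded number of modes. When no best timeout exists, these guarantees hold up to an arbitrarily small error. The proof gives an explicit formula for the optimal latency under any cost budget, up to the same factors.

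## I. Introduction

### A. Motivation

A scheduler that replicates jobs must decide how many copies to start, when to start them, and when to give up on them. Each decision can depend on the queue lengths and on the age of every running copy. Joshi, Soljanin and Wornell [1] compared several fixed strategies by their latency and computing cost, and found that the comparison turns on whether the tail of the service time is log-concave or log-convex.

Two questions remain. Many distributions, such as a start-up delay followed by a heavy tail, belong to neither class. And even for a log-concave tail, a comparison of fixed strategies does not say how far the winner is from the best adaptive policy.

The difficulty is that cost cannot be approximated. A policy that spends slightly more server time per job than another can be unstable at a load that the other supports. A latency guarantee that holds at every load must therefore give up no capacity at all.

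**Table I.** The constant $K$. Under the assumptions of Section II, a policy with cost $\mathbb E[C]$ has latency at least $\Phi(\mathbb E[C])/(16K)$, where $\Phi$ is given by (2).

| Case | Cancellation of running tasks | Service time | $K$ |
|---|---|---|---|
| (i) | Joint | Log-concave | $1$ |
| (ii) | Joint | Arbitrary | $59$ |
| (iii) | Unrestricted | $m$-modal hazard rate | $59+16m$ |
| (iv) | Unrestricted | Arbitrary | $51+8\ln n$ |

### B. Previous Work

***Systems Work:*** Delayed copies ("hedged requests") and cancellation when one copy starts are both used in practice [3], [4]. Measurements of cloud storage support a shifted exponential model of service time [5].

***Special Service Times:*** Random forking has an exact analysis for exponential service [6]. For new-worse-than-used service, full replication is optimal in the models of [7], [8]. For new-better-than-used service, Sun, Koksal and Shroff [9] give policies within an additive gap of optimal, under arbitrary arrivals. The gap is of order $\mathbb E[X]$, while the optimal latency can be of order $\mathbb E[X]/n$. Zubeldia [10] obtains many-server optimality for exponential slowdowns by starting replicas simultaneously and randomizing their number. Fixed server groups are also near-optimal in large systems of parallel jobs with a prescribed speedup curve [11].

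***General Service Time:*** A heuristic strategy for arbitrary distributions is proposed in [2]. Joshi and Kaushal [12] study the service capacity of adaptive replication. For a single job with no cost constraint, a fixed timeout is optimal on one server [13], and fixed timeouts are within a constant factor of optimal on several [14].

***The Cost of Redundancy:*** The effect of launch times on latency and cost is studied without queueing in [15], [16]. We know of no earlier multiplicative latency guarantee for replication of queued jobs that covers arbitrary distributions and all loads.

### C. Our Contributions

We define a function $\Phi(\gamma)$ of the cost budget $\gamma$, which depends on the service time distribution through only $n$ numbers. Theorem 1 shows that server groups with timeouts meet the budget with latency at most $7\Phi(\gamma)$, up to an arbitrarily small error if no best timeout exists. Theorem 3 gives the lower bounds in Table I. Case (ii) includes every policy analyzed in [1], as well as hedging, relaunching and any use of state information. The constants have not been optimized.

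The main step is Theorem 2. In case (ii), it shows that any pattern of start times for one job can be replaced by a mixture of simultaneous starts with timeouts. The cost does not increase, and the service time grows by at most a constant factor. Theorem 4 shows that canceling tasks one at a time is more powerful, since it can gain a factor of order $\log n$.

The formula also refines the conclusions of [1] for log-concave service:

- Under joint cancellation, it gives the exact many-server limit of the optimal trade-off.
- For shifted exponential service with shift $\Delta$ and load $\rho$, about $(1-\rho)\mathbb E[X]/\Delta$ replicas, kept between $1$ and $n$, are within a constant factor of optimal.
- For another log-concave distribution, every single group size loses a factor of order at least $\sqrt n/\log n$.

## II. Problem Formulation

### A. Replication Policies and their Variants

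There are $n$ identical servers, each running at most one task at a time. A task is a copy of a job.

**Definition 1 (Replication policy).** At any time, a policy may launch a task of any job in the system on an idle server, or cancel a running task. Cancellation is instantaneous and discards the work done. Tasks cannot be paused. A job leaves when one of its tasks finishes, and its other tasks are then canceled. Decisions may depend on the whole past, on the model parameters, and on an independent random seed. Only finitely many tasks are launched in a bounded time interval.

A task waiting in a queue uses no server time. Forking and early cancellation, as in [1], are therefore particular ways of choosing launch times.

**Definition 2 (Joint cancellation).** A policy uses *joint cancellation* if, whenever it cancels a running task, it cancels all running tasks of that job. It may launch new ones afterwards. Otherwise it uses *selective cancellation*.

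**Definition 3 (Pooled group system).** The servers are partitioned into groups. A group of size $r$ serves one job at a time, in *rounds*. In each round it starts $r$ tasks together. If none finishes within a timeout $\tau_r\in(0,\infty]$, it cancels them and starts another round. Groups of equal size form a *pool* with one first-come first-served queue. Each job joins a pool chosen independently with fixed probabilities.

This system uses joint cancellation. In the language of [1], a job is forked to all groups of its pool and canceled early at all but one.

### B. Arrival and Service Distributions

The system starts empty, and jobs arrive as a Poisson process of rate $\lambda$. Every task, including a relaunched one, has an independent service time distributed as $X\in(0,\infty)$. A task whose service ends exactly at its cancellation time counts as finished. We write $F$ for the distribution function, $\bar F=1-F$, and $X_{1:r}$ for the minimum of $r$ copies of $X$. As in [1], $X$ is *log-concave* if $\bar F$ is.

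**Definition 4 ($m$-modal hazard rate).** Suppose $X$ has a density, and let $h=F'/\bar F$ where $\bar F>0$. The hazard rate $h$ is *$m$-modal* if $\{h>a\}$ is a union of at most $m$ intervals for every $a>0$.

The shifted exponential, hyper-exponential, Pareto and lognormal distributions have $m=1$.

### C. Latency and Cost Metrics

**Definition 5 (Latency and computing cost).** Let $T_j$ be the time job $j$ spends in the system, and $C_j$ the total running time of its tasks. With sums over the jobs that arrive in $[0,t]$,
$$
\mathbb E[T]=\limsup_{t\to\infty}\frac{\mathbb E\sum_j T_j}{\lambda t},\qquad
\mathbb E[C]=\limsup_{t\to\infty}\frac{\mathbb E\sum_j C_j}{\lambda t}.
$$

For a stable pooled group system these are the steady-state means.

## III. Preliminary Concepts

### A. Groups with Timeouts

A group of size $r$ with timeout $\tau$ has mean service time $s(r,\tau)$ below. We optimize the timeout and record the resulting time and cost:
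$$
s(r,\tau)=\frac{\int_0^\tau\bar F(u)^r\,du}{1-\bar F(\tau)^r},\qquad
s_r=\inf_{0<\tau\le\infty}s(r,\tau),\qquad c_r=rs_r. \tag{1}
$$
We assume $s_1>0$. Otherwise short timeouts alone make both latency and cost arbitrarily small.

The function $1/s(r,\cdot)$ is upper semicontinuous on $(0,\infty]$. Hence the infimum is either attained or approached as $\tau\to0$. It is attained if $X$ is bounded away from zero. For log-concave $X$ we have $\int_\tau^\infty\bar F^r\le\bar F(\tau)^r\,\mathbb E[X_{1:r}]$. Thus $s_r=\mathbb E[X_{1:r}]$, and no timeout is needed.

Lemma 1 of [1] states that $r\mathbb E[X_{1:r}]$ is non-decreasing for log-concave $X$. With timeouts, no assumption on the shape of $\bar F$ is required.

**Lemma 1.** *For every distribution, $c_r$ is non-decreasing in $r$.*

*Proof.* Take independent copies $X_1,\dots,X_{r+1}$. For each $i$, apply the definition of $s_r$ to the other $r$ copies, with timeout $\min(\tau,X_i)$:
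$$
s_r\Pr\Big(\min_{j\ne i}X_j\le\min(\tau,X_i)\Big)\le\mathbb E[\min(X_{1:r+1},\tau)].
$$
If $X_{1:r+1}\le\tau$, the event on the left occurs for at least $r$ indices $i$. Summing over $i$ gives $rs_r\le(r+1)s(r+1,\tau)$. ∎

Let $\mathcal H$ be the convex hull of the points $(c_r,s_r)$, $1\le r\le n$. Every $(c,s)\in\mathcal H$ satisfies $c\le ns$. For a budget $\gamma\in(0,\infty]$, define
$$
\boxed{\ \Phi(\gamma)=\min\Big\{\,s+\frac{c}{n-\lambda c}\ :\ (c,s)\in\mathcal H,\ c\le\gamma,\ \lambda c<n\Big\}\ } \tag{2}
$$
with $\Phi(\gamma)=\infty$ if the set is empty. The first term is a service time. The second is the latency of an $M/M/1$ queue with service rate $n/c$.

### B. Using Prices to Compare Policies

**Definition 6 (Prices).** A pair $a,b\ge0$ is a *price pair* if $ar+b\ge1/s_r$ for all $r\le n$. Equivalently,
$$
1-\bar F(\tau)^r\le(ar+b)\int_0^\tau\bar F(u)^r\,du\qquad(1\le r\le n,\ \tau\ge0). \tag{3}
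$$

If a job pays $a$ per unit of server time and $b$ per unit of its own time, then no group finishes it for an expected payment below $1$.

**Lemma 2.** *Let $u,v>0$, and let $\mu$ be the minimum of $au+bv$ over price pairs. Then some $(c,s)\in\mathcal H$ has $c\le u/\mu$ and $s\le v/\mu$.*

*Proof.* By linear programming duality, $\mu=\sum_r x_r/s_r>0$ for some $x_r\ge0$ with $\sum_r rx_r\le u$ and $\sum_r x_r\le v$. Average the points $(c_r,s_r)$ with weights $x_r/(s_r\mu)$. ∎

### C. Relative Task Start and End Times

A *schedule* for one job is a deterministic, locally finite family of intervals $[t_i,t_i+\ell_i)\subseteq[0,\infty)$, at most $n$ of which contain any point. Task $i$ runs during its interval unless the job has already finished. A schedule is *joint* if overlapping intervals have the same right endpoint.

Let $\mathcal A(t)$ be the set of tasks whose intervals contain $t$, and let $R(t)=|\mathcal A(t)|$. The age of task $i$ is $u_i(t)=\min\{(t-t_i)^+,\ell_i\}$. The job is unfinished at time $t$ with probability
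$$
P(t)=\prod_i\bar F(u_i(t)).
$$
Up to time $t$, its expected time in the system is $\int_0^tP$ and its expected cost is $\int_0^tRP$.

We will twice use the following fact:
$$
\int_0^{t}\psi\le0\ \text{ for all }t\quad\Longrightarrow\quad\int_0^t\omega\psi\le0\ \text{ for all }t, \tag{4}
$$
whenever $\omega$ is bounded, non-negative and non-increasing. It holds because $\omega$ is a mixture of indicators of intervals starting at $0$.

## IV. Pooled Group System

### A. A Single Pool

Each pool is an $M/G/k$ queue. We bound its latency by a standard work decomposition argument, as in [17], [18].

**Lemma 3.** *Consider a first-come first-served $M/G/k$ queue with load $\rho<1$ and service time $Y$ of mean $y$. If $\mathbb E[Y-u\mid Y>u]\le(1+\eta)y$ for all $u\geq 0$, its latency is at most*
$$
(1+\eta)\Big(\frac32\,y+\frac{y}{k(1-\rho)}\Big).
$$

*Proof.* The hypothesis gives $\mathbb E[Y^2]\le2(1+\eta)y^2$. It also makes all moments of $Y$ finite, and hence those of the steady-state work $V$ [19]. Let $\alpha$ be the arrival rate, $B$ the number of busy servers and $w$ the mean waiting time. Brumelle's formula [17] and the zero drift of $V^2$ give
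$$
\mathbb E[V]=\alpha yw+\tfrac12\alpha\mathbb E[Y^2],\qquad
k(1-\rho)\mathbb E[V]=\tfrac12\alpha\mathbb E[Y^2]+\mathbb E[(k-B)V].
$$
When $B<k$ no job waits, so the expected work given the observed past is at most $(1+\eta)yB$. Also
$$
\mathbb E[(k-B)B]\le\mathbb E[k-B]\,\mathbb E[B]=k(1-\rho)\alpha y.
$$
Combining these with $\mathbb E[Y^2]\ge y^2$ yields $w\le(1+\eta)y/(k(1-\rho))+(\frac12+\eta)y$. Adding $y$ proves the claim. ∎

### B. Latency-Cost Analysis

**Theorem 1.** *Suppose $\Phi(\gamma)<\infty$. If the infima in (1) are attained, there is a pooled group system with*
$$
\mathbb E[C]\le\gamma,\qquad\mathbb E[T]\le7\,\Phi(\gamma).
$$
*It uses at most two group sizes, apart from at most two leftover groups. If the infima are not attained, both bounds hold up to an arbitrarily small error.*

*Proof.* First suppose that best timeouts exist. Consider a group of size $r$ whose current round has lasted $u$, and let $e(u)$ be its expected remaining service time. Then
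$$
s_r=\int_0^u\bar F^r+\bar F(u)^re(u)\ \ge\ s_r\big(1-\bar F(u)^r\big)+\bar F(u)^re(u).
$$
Thus $e(u)\le s_r$, and Lemma 3 applies with $\eta=0$.

A minimizer $(c,s)$ in (2) lies on the lower boundary of $\mathcal H$. So it equals $\pi(c_r,s_r)+(1-\pi)(c_{r'},s_{r'})$ for some $r\le r'$ and $\pi\in[0,1]$. Put $\mu_0=n/c$ and $z=\mu_0\pi c_r$, so that $n-z=\mu_0(1-\pi)c_{r'}$.

Divide $\lceil z\rceil$ servers into groups of size $r$, and the others into groups of size $r'$. In each part, any leftover servers form one smaller group. There are at most four pools, and the number of groups is
$$
k\le\frac zr+\frac{n-z}{r'}+2=\mu_0s+2.
$$
A group of size $j$ serves at rate $j/c_j$. By Lemma 1, the total service rate satisfies
$$
\mu\ge\frac{\lceil z\rceil}{c_r}+\frac{n-\lceil z\rceil}{c_{r'}}\ge\frac z{c_r}+\frac{n-z}{c_{r'}}=\mu_0>\lambda .
$$
Route jobs to pools in proportion to the pools' service rates. Every pool then has load $\lambda/\mu$. The mean cost is $n/\mu\le c\le\gamma$, and the mean service time is $k/\mu$. Averaging Lemma 3 over the pools gives
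$$
\mathbb E[T]\le\frac{3k}{2\mu}+\frac4{\mu-\lambda}\le\frac32s+\frac7{\mu_0-\lambda}\le7\Phi(\gamma).
$$

If some $s_j$ is not attained, choose $\tau_j\le\eta s_j$ with $s(j,\tau_j)\le(1+\eta)s_j$. The current round ends within time $\tau_j$, so the expected remaining service time is at most $(1+\eta)s(j,\tau_j)$. Keep the same groups and routing, apply Lemma 3, and let $\eta\to0$. ∎

## V. One Job with and without Selective Cancellation

Prices are defined only through simultaneous starts. We now show that they bound all schedules, if $b$ is multiplied by $K$. The price $a$ of server time is unchanged, which is why no cost or capacity is lost.

**Theorem 2.** *In each case of Table I, every price pair and every schedule (joint in cases (i) and (ii)) satisfy*
$$
1-P(t)\le\int_0^t\big(aR(x)+Kb\big)P(x)\,dx\qquad\text{for all }t\ge0. \tag{5}
$$

The proof occupies the rest of this section.

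### A. Log-concave Service Time

In case (i), it suffices to follow the schedule until $P$ vanishes. Suppose $r\ge1$ tasks are running at time $t$. By log-concavity,
$$
\prod_{i\in\mathcal A(t)}\frac{\bar F(u_i+x)}{\bar F(u_i)}=\bar F(x)^r\omega(x),
$$
where $\omega$ is non-increasing and at most $1$. Define $V(t)=\int_0^\infty\bar F^r\omega\big/\int_0^\infty\bar F^r$, and put $V(t)=1$ when no task runs. Then $V\le1$.

Between launches and cancellations, $PV$ decreases at rate $P/\mathbb E[X_{1:r}]\le(ar+b)P$, and it is constant when no task runs. A joint cancellation raises $V$ to $1$. Launching one more task replaces $V$ by $\int\bar F^{r+1}\omega/\int\bar F^{r+1}$. This is no smaller, because $\bar F$ and $\omega$ are both non-increasing and hence non-negatively correlated under the weight $\bar F^r\,dx$. Therefore
$$
P(t)\ge P(t)V(t)\ge1-\int_0^t(aR+b)P,
$$
which is (5) with $K=1$.

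### B. Gain and Waste of a Task

For the other cases we may assume $a,b>0$, by increasing both slightly.

We may also assume that $X$ has a density, as it already does in case (iii). Otherwise replace $X$ by $UX$, with $U$ independent and uniform on $[1-\eta,1]$. Since $(1-\eta)X\le UX\le X$, the pair $(a,b)/(1-\eta)$ satisfies (3) for $UX$, and $P$ can only decrease. So (5) for $UX$ implies (5) for $X$ as $\eta\to0$.

Define
$$
I(u)=\int_0^u\bar F,\qquad g=F-aI,\qquad g^*(u)=\max_{[0,u]}g,\qquad G=(1-aI-g^*)^+ .
$$
Call $u$ a *record* if $g(u)=g^*(u)$. Let $q=(g^*)'\ge0$, which vanishes almost everywhere off the records.

The function $G$ is non-increasing, $G(0)=1$, and $G\le\bar F$ with equality at records. We have $-G'=a\bar F+q$ almost everywhere on $\{G>0\}$. Once $G$ reaches zero, $g^*$ stays constant, since a higher record would make $\bar F$ negative. Finally, (3) with $r=1$ gives $g^*\le bI$.

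Put $u_0=1/(4\max\{a,b\})$. On $[0,u_0]$ we have $G(u)\ge1-(a+b)u\ge\frac12$. Define
$$
p=\frac qG\,\mathbf 1_{[0,u_0]},\qquad d=1-\frac G{\bar F},\qquad Q(\tau)=\int_0^\tau p,\qquad D(\tau)=\int_0^\tau d,
$$
with $d=0$ where $\bar F=0$. Informally, $p$ is the rate at which a young task gains more than its server time costs, and $d$ is the progress wasted if another task finishes first.

**Lemma 4.** *For all $\tau\ge0$ and integers $1\le r\le n$,*
$$
Q(\tau)\le\frac{2b\tau}r+2a(r-1)D(\tau)+16ab\tau^2, \tag{6}
$$
$$
\int_0^\tau q(u)\mathbf 1_{\{u>u_0\}}\,du\le11\,b\int_0^\tau u\,(-G'(u))\,du. \tag{7}
$$

*Proof.* For (6), replace $\tau$ by the last record in $[0,\min(\tau,u_0)]$. This preserves the left side and does not increase the right side. Now
$$
1-\bar F(\tau)^r=1-G(\tau)^r=r\int_0^\tau G^{r-1}(a\bar F+q).
$$
Substituting in (3) gives
$$
\int_0^\tau G^rp\le\int_0^\tau\bar F^r\Big[\frac br+a\big(1-(1-d)^{r-1}\big)\Big]\le\frac{b\tau}r+a(r-1)D(\tau).
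$$
If $ar\tau\le\frac14$, then (3) also gives $G^r\ge\bar F(\tau)^r\ge1-(ar+b)\tau\ge\frac12$ on $[0,\tau]$. This proves (6) without its last term. Otherwise apply that bound with $r'=\lfloor1/(4a\tau)\rfloor$. Here $1\le r'<r$ and $1/r'\le8a\tau$, so (6) follows.

For (7), we may assume that $\tau>u_0$ and that $G>0$ on $[0,\tau)$. Let $J$ be the left side. Then $I(\tau)\ge J/b$ and $I(\tau)\ge I(u_0)\ge3u_0/4$. Since $\int_0^\tau u\bar F\ge I(\tau)^2/2$,
$$
b\int_0^\tau u(a\bar F+q)\ge\Big(\frac38au_0+bu_0\Big)J\ge\frac3{32}J.\qquad∎
$$

### C. Overlapping Tasks

Fix $t$ and cut the schedule at $t$, so that $\ell_i$ is now the length of task $i$ inside $[0,t)$. Discard empty intervals. Define
$$
W_{ij}=\int_{\{x:\ i,j\in\mathcal A(x)\}}\big(d(u_i)+d(u_j)\big)\,dx,\qquad
W=\sum_{i<j}W_{ij}=\int_0^t(R-1)\sum_{i\in\mathcal A}d(u_i)\,dx.
$$

**Lemma 5.** *Let $K_0=16$ in case (ii), $K_0=16(m+1)$ in case (iii), and $K_0=8+8\ln n$ in case (iv). Then*
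$$
\sum_iQ(\ell_i)-aW\le K_0bt+16ab\sum_i\ell_i^2. \tag{8}
$$

*Proof.* By (6), it suffices to find integers $1\le r_i\le n$ with
$$
2\sum_i(r_i-1)D(\ell_i)\le W,\qquad2\sum_i\ell_i/r_i\le K_0t. \tag{9}
$$

*Case (ii).* Call two tasks *neighbors* if the first halves of their intervals intersect. Take neighbors with $t_i\le t_j$, and let $\delta=t_j-t_i\le\ell_i/2$. If $j$ ends no earlier than $i$, their overlap covers ages $[\delta,\ell_i]$ of $i$ and at least ages $[0,\delta]$ of $j$. Hence $W_{ij}\ge D(\ell_i)$. In a joint schedule they end together and $\ell_j\le\ell_i$, so
$$
W_{ij}\ge\tfrac12\big(D(\ell_i)+D(\ell_j)\big). \tag{10}
$$
Let $\nu_i$ be the number of neighbors of $i$, and take $r_i=\min\{n,1+\lfloor\nu_i/4\rfloor\}$. Summing (10) over neighboring pairs proves the first part of (9).

If a point lies in $k$ first halves, each of those tasks has $r_i\ge k/4$. Integrating over the point gives $\sum_i\ell_i/(2r_i)\le4t$, which is the second part.

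*Case (iii).* Shorten each $\ell_i$ to the last record in $[0,\ell_i]$. This preserves $Q(\ell_i)$ and does not increase $W$, so it suffices to prove (8) for the shortened tasks.

On a gap between two consecutive records, $g$ falls and then returns to its maximum. Since $g'=\bar F(h-a)$, the gap contains a point with $h<a$ followed by a point with $h>a$. There are therefore at most $m$ such gaps. As $d=0$ on records, $D(\ell_i)$ takes at most $m+1$ values.

Divide the tasks into classes by this value, and count neighbors only within a class. For neighbors with $t_i\le t_j$, we saw that $W_{ij}\ge D(\ell_i)$ if $j$ ends no earlier than $i$. Otherwise the interval of $j$ lies inside that of $i$, and $W_{ij}\ge D(\ell_j)$. The two values are equal, so (10) holds. Apply the argument of case (ii) to each class and add.

*Case (iv).* Let $k_i$ be the minimum of $R$ on the interval of task $i$, attained at a time $x_i$. Then $W\ge\sum_i(k_i-1)D(\ell_i)$, so $r_i=\lceil k_i/2\rceil$ satisfies the first part of (9).

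Fix a time $x$ and consider the tasks in $\mathcal A(x)$ with $k_i\le k$. Those with $x_i\le x$ all run at the latest of their times $x_i$, so there are at most $k$ of them. The same holds for those with $x_i>x$, using the earliest time. Hence the $j$-th smallest $k_i$ in $\mathcal A(x)$ is at least $j/2$, and
$$
\sum_{i\in\mathcal A(x)}\frac1{r_i}\le\sum_{j=1}^n\frac4j\le4(1+\ln n).
$$
Integrating over $x$ gives the second part of (9). ∎

### D. Proof of Theorem 2 in Cases (ii)–(iv)

Let $\Gamma=\prod_iG(u_i)\le P$. Write $\Gamma_{-i}$ for the product without factor $i$, and let $Y_i=\prod_{j\ne i}(1-d(u_j))$, so that $\bar F(u_i)\Gamma_{-i}=PY_i$. Then
$$
1-P(t)\le1-\Gamma(t)\le\int_0^t\sum_{i\in\mathcal A}\big(aPY_i+q(u_i)\Gamma_{-i}\big).
$$
Numbers $d_j\in[0,1]$ satisfy $\prod_j(1-d_j)\,(1+\sum_jd_j)\le1$. Together with $PY_i\ge\Gamma$, this gives $P(1-Y_i)\ge\Gamma\sum_{j\in\mathcal A\setminus\{i\}}d(u_j)$. Therefore
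$$
\begin{aligned}
1-P(t)-a\int_0^tRP\ \le\ &\int_0^t\Gamma\sum_{i\in\mathcal A}\big[p(u_i)-a(R-1)d(u_i)\big]\\
&+\int_0^t\sum_{i\in\mathcal A}\Gamma_{-i}\,q(u_i)\mathbf 1_{\{u_i>u_0\}}.
\end{aligned} \tag{11}
$$
Since $u_i(x)\le x$,
$$
M:=\int_0^t\sum_{i\in\mathcal A}u_i\,(-G'(u_i))\,\Gamma_{-i}\,dx\le\int_0^tx\,(-\Gamma'(x))\,dx\le\int_0^tP.
$$
Apply (7) to each task, and use (4) with weight $\Gamma_{-i}$. This bounds the second integral in (11) by $11bM$.

Next, (8) says that the function
$$
\sum_{i\in\mathcal A}\big[p(u_i)-a(R-1)d(u_i)-32ab\,u_i\big]-K_0b
$$
has a non-positive integral over every interval starting at $0$. Use (4) with weight $\Gamma$, and note that $aG\le-G'$. This bounds the first integral in (11) by $K_0b\int_0^tP+32bM$.

Thus (5) holds with $K=K_0+43$, the value in Table I. ∎

## VI. Arbitrary Replication Policies

### A. Latency-Cost Analysis

Theorem 2 bounds the service that any policy can deliver. The randomness of the arrivals then forces the second term of (2).

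**Theorem 3.** *In each case of Table I, every policy with finite latency satisfies*
$$
\mathbb E[T]\ge\frac{\Phi(\mathbb E[C])}{16K}.
$$

*Proof.* Write $T=\mathbb E[T]$, $C=\mathbb E[C]\le nT$ and $N=\lambda T$.

*Step 1: the cost constraint.* Fix a job. Condition on all arrival times, the random seed, and the service times of all other jobs' tasks, indexed by job and launch number. Until the job finishes, its tasks follow a deterministic schedule, namely the one the policy follows while none of them has finished. Under joint cancellation this schedule is joint. So (5) applies, with time measured from the job's arrival.

Letting $t\to\infty$ and averaging over jobs gives
$$
1\le aC+KbT\qquad\text{for every price pair.} \tag{12}
$$
By Lemma 2, there is $(c',s')\in\mathcal H$ with $c'\le C$ and $s'\le KT$.

*Step 2: spare capacity.* Let $\bar N(x)$ be the expected number of jobs present at time $x$, given the arrival times. It depends only on arrivals up to $x$, and $\limsup_x x^{-1}\int_0^x\mathbb E\bar N\le N$. In particular, $\mathbb E\bar N(x)/x\to0$ along some sequence $x\to\infty$. All limits below are along this sequence.

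Let $A[y,x]$ count arrivals in $[y,x]$, and put $\sigma=an+Kb\bar N$. Sum (5) over those arrivals, stopping each job at time $x$. Their tasks use at most $n(x-y)$ server time, so
$$
A[y,x]\le\bar N(x)+\int_y^x\sigma . \tag{13}
$$
Taking $y=0$ and expectations gives
$$
\lambda\le an+KbN\qquad\text{for every price pair.} \tag{14}
$$
Now choose the price pair that minimizes $an+2KbN$, and call the minimum $\mu$. By (14),
$$
(an-\lambda)^++KbN\le\mu-\lambda. \tag{15}
$$

Define $Z(x)=\sup_{0\le y\le x}\{A[y,x]-\int_y^x\sigma\}$. This process jumps by $1$ at arrivals and decreases at rate $\sigma$ while positive. By (13), $0\le Z\le\bar N$.

Let $L=2N+\frac23$, and define $f$ by $f(0)=0$ and $f'(z)=\min(z,L)$. Then
$$
f(z+1)-f(z)-f'(z)=\int_0^1(1-v)\mathbf 1_{\{z+v<L\}}\,dv\ge\frac12-\frac{z/2+1/6}{L}.
$$
Since the arrivals are Poisson and $Z$ is adapted to them,
$$
\begin{aligned}
\mathbb Ef(Z(x))&=\mathbb E\int_0^x\Big[\lambda\big(f(Z+1)-f(Z)\big)-\sigma f'(Z)\Big]\\
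&\ge\mathbb E\int_0^x\Big[\lambda\Big(\frac12-\frac{\bar N/2+1/6}L\Big)-L\big((an-\lambda)^++Kb\bar N\big)\Big].
\end{aligned}
$$
The left side is at most $L\,\mathbb E\bar N(x)$. Divide by $x$, pass to the limit and use (15). This gives $\lambda/4\le L(\mu-\lambda)$, so $\mu>\lambda$.

By Lemma 2, there is $(c'',s'')\in\mathcal H$ with $c''\le n/\mu$ and $s''\le2KN/\mu$. Hence $\lambda c''<n$ and
$$
s''\le2KT,\qquad\frac{c''}{n-\lambda c''}\le\frac1{\mu-\lambda}\le8T+\frac8{3\lambda}.
$$

*Step 3: combining the two points.* If $KN\ge\frac12$, then $1/\lambda\le2KT$, and the last bound is at most $14KT$. Of the points $(c',s')$ and $(c'',s'')$, take one with the smaller first coordinate. It is feasible for $\Phi(C)$, with objective at most $2KT+14KT$.

If $KN<\frac12$, then $\lambda s'<\frac12$. Since $c'\le ns'$, the point $(c',s')$ is feasible, with objective at most $3s'\le3KT$. ∎

Theorems 1 and 3 give the main conclusion.

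**Corollary 1.** *Take any policy with finite latency in one of the cases of Table I. Some pooled group system has no greater cost and at most $112K$ times its latency. If best timeouts do not exist, this holds up to an arbitrarily small error.*

### B. Optimal Value of $r$

For log-concave service, the constants disappear in large systems. Let $s^*(x)$ be the infimum of $s$ over finite convex combinations $(c,s)$ of the points $(r\mathbb E[X_{1:r}],\mathbb E[X_{1:r}])$, $r\ge1$, subject to $c\le x$.

**Corollary 2 (Exact limit).** *Fix a log-concave $X$, a budget $\gamma>\mathbb E[X]$ and $0<\theta<1/\mathbb E[X]$, and let $\lambda=n\theta$. As $n\to\infty$, the optimal latency among joint cancellation policies with cost at most $\gamma$ converges to $s^*(\min\{\gamma,1/\theta\})$.*

*Proof.* The lower bound follows by applying Lemma 2 to (12) and (14) with $K=1$.

The function $s^*$ is convex, hence continuous on $(\mathbb E[X],\infty)$. Choose a mixture $(c,s)$ of two fixed sizes with $c<\min\{\gamma,1/\theta\}$ and $s$ arbitrarily close to the claimed limit. Use it in the construction of Theorem 1. The mean service time is at most $s+2c/n$, group sizes are bounded, and each pool has load at most $\theta c<1$.

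Li and Goldberg [20] show that the mean number of waiting jobs in a first-come first-served $GI/GI/k$ queue with load $\rho<1$ is at most $\kappa/(1-\rho)$. Here $\kappa$ depends only on the normalized third moments of the interarrival and service times. By Little's law, the mean waiting time in our system is $O(1/n)$. ∎

**Corollary 3 (Shifted exponential service).** *Let $X$ be $\Delta>0$ plus an exponential variable, and let $\rho=\lambda\mathbb E[X]/n<1$. Within absolute constant factors, the optimal latency over all policies is*
$$
\min\Big\{\mathbb E[X],\frac\Delta{1-\rho}\Big\}+\frac{\mathbb E[X]}{n(1-\rho)}. \tag{16}
$$
*This order is achieved without timeouts by groups of size $r=\min\{n,\lceil(1-\rho)\mathbb E[X]/(2\Delta)\rceil\}$ and at most one leftover group.*

*Proof.* The hazard rate is $1$-modal, so it suffices to estimate $\Phi(\infty)$. Here $c_r=\mathbb E[X]+(r-1)\Delta$. The stated $r$ gives $c_r\le\frac32\mathbb E[X]$ and $n-\lambda c_r\ge n(1-\rho)/2$. The objective in (2) at $(c_r,c_r/r)$ is then at most five times (16).

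Conversely, take any feasible $(c,s)$. Since $c\ge\mathbb E[X]$, the second term of (2) is at least that of (16). Also $s\ge\Delta$, which suffices when $\rho\le\frac12$. When $\rho>\frac12$, the condition $\lambda c<n$ shows that the mean size $\bar r$ in the mixture is at most $1+2(1-\rho)\mathbb E[X]/\Delta$. By Jensen's inequality $s\ge\mathbb E[X]/\bar r$, which is at least one third of the first term of (16). ∎

One value of $r$ is not enough in general, even for log-concave service.

**Corollary 4 (Two sizes can be necessary).** *Let $X$ be the minimum of $1$ and a unit exponential variable, and let $\lambda=n$. A pooled group system has latency $O(n^{-1/2})$. Any policy that serves each job in successive rounds, all of one fixed size $r$, has latency $\Omega(1/\log n)$, even if $r$ depends on $n$.*

*Proof.* Here $X$ is log-concave and $c_r=1-e^{-r}$. Put weight $\pi=n^{-1/2}$ on size $1$ and the rest on size $n$. Then $s\le\pi+1/n$ and $c\le1-\pi/e$, so $\Phi(\infty)=O(n^{-1/2})$.

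For rounds of one size $r$, summing (3) over rounds gives (5) with $K=1$, using only the constraint $ar+b\ge1/s_r$. The proof of Theorem 3 then applies with $\mathcal H=\{(c_r,s_r)\}$. It gives $\mathbb E[T]\ge\frac{c_1}{16}(1/r+e^r/n)=\Omega(1/\log n)$. ∎

### C. Selective Task Cancellation

The dependence on $m$ and on $\log n$ in Table I cannot be removed. In the following example, it pays to cancel half of the remaining tasks again and again near the end of a round.

**Theorem 4.** *Let $n=2^m$ with $m\ge1$. There are a distribution with an $(m+1)$-modal hazard rate, an arrival rate, and a selective cancellation policy with finite latency $T$ and cost $C$, with the following property. Every joint cancellation policy of cost at most $C$ has latency at least $mT/2124$.*

*Proof.* Take $\ell>0$ and split $[\ell,2\ell]$ into $m$ stages of length $\eta=\ell/m$. Let stage $j$ start at $v_j$, and put $w_j=2^{m+1-j}$.

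Let $\phi$ be continuous, zero on $[0,\ell]$, constant after $2\ell$, and linear on each half of each stage. At the midpoint of stage $j$ let $\phi-\phi(v_j)$ equal $-2/(\eta w_j^2)$, and at the end of the stage let it equal $2/w_j$. For small $\varepsilon>0$, define
$$
\bar F(u)=e^{-u-\varepsilon\phi(u)}.
$$
The hazard rate $1+\varepsilon\phi'$ is positive and $(m+1)$-modal. Every schedule satisfies
$$
1-P(t)-\int_0^tRP=\varepsilon\int_0^tP\sum_{i\in\mathcal A}\phi'(u_i). \tag{17}
$$
Below, $o(1)$ refers to letting $\varepsilon\to0$ and then $\ell\to0$, with $n$ fixed. Integration by parts gives
$$
r\int_{v_j}^{v_j+\eta}e^{-r(u-v_j)}\phi'(u)\,du=2z_j-z_j^2+o(1),\qquad z_j=r/w_j. \tag{18}
$$

Consider one round of size $r$ with timeout $\tau$. The $z_j$ form a geometric sequence with ratio $2$, so the positive terms $2z_j-z_j^2$ sum to at most $5$. Within a stage, (17) first falls and then rises. It is therefore at most $(5+o(1))\varepsilon$ for all $\tau$, and it is zero for $\tau\le\ell$. For $\tau>\ell$ we have $\int_0^\tau\bar F^r\ge\ell e^{-n\ell}$. Thus $(1,6\varepsilon/\ell)$ is a price pair, once $\ell$ and then $\varepsilon$ are small.

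Now start $n$ tasks, keep only $w_j$ of them during stage $j$, and start over at time $2\ell$. By (18) with $z_j=1$, the success probability of one such attempt exceeds its expected cost by $(m+o(1))\varepsilon$. Its expected duration is at most $2\ell$. Hence the mean cost $C$ and mean service time $S$ of a job satisfy $1-C\ge m\varepsilon S/(3\ell)$.

Serve jobs one at a time in this way. This is an $M/G/1$ queue whose service time has finite variance, so $T\le2S$ for small $\lambda$. If a joint cancellation policy has cost at most $C$ and latency $T'$, then (12) with $K=59$ gives
$$
59\cdot\frac{6\varepsilon}\ell\,T'\ge1-C\ge\frac{m\varepsilon T}{6\ell}.\qquad∎
$$

## VII. Concluding Remarks

For Poisson arrivals and i.i.d. task service times, formula (2) gives the optimal latency under any cost budget, within absolute constants, among policies with joint cancellation. Fixed groups with timeouts achieve this order. Delayed launches and state-dependent replication can therefore improve on them by only a constant factor. Selective cancellation can gain a logarithmic factor, but a large gain requires a hazard rate with many modes.

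For selective cancellation with an arbitrary distribution, our bounds determine the optimum only within a factor $O(\log n)$. Theorem 4 shows that closing this gap requires a different policy and a different formula. Other open directions are the sharp constant in case (ii), cancellation delays, correlated replicas, and learning the numbers $s_r$ online.

## References

[1] G. Joshi, E. Soljanin, and G. Wornell, "Efficient replication of queued tasks for latency reduction in cloud systems," *Allerton Conference*, 2015. arXiv:1510.04731.

[2] G. Joshi, E. Soljanin, and G. Wornell, "Efficient redundancy techniques for latency reduction in cloud systems," *ACM Trans. Model. Perform. Eval. Comput. Syst.*, 2017. arXiv:1508.03599.

[3] J. Dean and L. A. Barroso, "The tail at scale," *Commun. ACM*, 2013.

[4] K. Ousterhout, P. Wendell, M. Zaharia, and I. Stoica, "Sparrow: Distributed, low latency scheduling," *SOSP*, 2013.

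[5] G. Liang and U. C. Kozat, "FAST CLOUD: Pushing the envelope on delay performance of cloud storage with coding," *IEEE/ACM Trans. Netw.*, 2014.

[6] K. Gardner, M. Harchol-Balter, A. Scheller-Wolf, M. Velednitsky, and S. Zbarsky, "Redundancy-d: The power of d choices for redundancy," *Oper. Res.*, 2017.

[7] G. Koole and R. Righter, "Resource allocation in grid computing," *J. Scheduling*, 2008.

[8] N. B. Shah, K. Lee, and K. Ramchandran, "When do redundant requests reduce latency?" *IEEE Trans. Commun.*, 2016. arXiv:1311.2851.

[9] Y. Sun, C. E. Koksal, and N. B. Shroff, "On delay-optimal scheduling in queueing systems with replications," arXiv:1603.07322.

[10] M. Zubeldia, "Delay-optimal policies in partial fork-join systems with redundancy and random slowdowns," arXiv:1910.09602.

[11] B. Berg, J.-P. Dorsman, and M. Harchol-Balter, "Towards optimality in parallel scheduling," arXiv:1707.07097.

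[12] G. Joshi and D. Kaushal, "Synergy via redundancy: Adaptive replication strategies and fundamental limits," *IEEE/ACM Trans. Netw.*, 2021.

[13] M. Luby, A. Sinclair, and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Inform. Process. Lett.*, 1993.

[14] M. Luby and W. Ertel, "Optimal parallelization of Las Vegas algorithms," *STACS*, 1994.

[15] D. Wang, G. Joshi, and G. Wornell, "Efficient task replication for fast response times in parallel computation," *SIGMETRICS*, 2014. arXiv:1404.1328.

[16] M. F. Aktaş and E. Soljanin, "Straggler mitigation at scale," *IEEE/ACM Trans. Netw.*, 2019.

[17] S. L. Brumelle, "On the relation between customer and time averages in queues," *J. Appl. Probab.*, 1971.

[18] Z. Scully, I. Grosof, and M. Harchol-Balter, "The Gittins policy is nearly optimal in the M/G/k under extremely general conditions," *Proc. ACM Meas. Anal. Comput. Syst.*, 2020.

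[19] J. Kiefer and J. Wolfowitz, "On the characteristics of the general queueing process, with applications to random walk," *Ann. Math. Statist.*, 1956.

[20] Y. Li and D. A. Goldberg, "Simple and explicit bounds for multi-server queues with universal $1/(1-\rho)$ (and better) scaling," arXiv:1706.04628.
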